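# Unimprovable Investigators and the Hypothesis Language

Claude

*Autonomous unpublished manuscript*

## Abstract

For most first-order hypothesis languages, no investigator converges, sentence by sentence, to the true theory of every countable world. This paper determines when there is nonetheless an *unimprovable* investigator, one whose class of successes is not properly extended by that of any other investigator, computable or not. The classification covers Σₖ, Πₖ and full first-order logic over every finite vocabulary without constants. Through the second quantifier level, an unimprovable investigator always exists. From the third level on, one exists just in case the vocabulary has no function symbols or has a decidable first-order logic.

## 1. Introduction

Kelly (1988) classifies hypothesis languages by whether a single investigator can discover the complete theory of an arbitrary countable world (see also Kelly and Glymour 1989). His Propositions 10–12 show that this fails under the liberal AE criterion as soon as one quantifier alternation is combined with a modest vocabulary. For these languages every investigator misses some worlds. How far can the positive results be pushed? Can the class of successes be enlarged until nothing more can be added?

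This paper answers the second question for each finite, constant-free vocabulary and each quantifier level. The boundary differs from the boundary of solvability. Predicates of any arity are harmless by themselves, and the critical level is the third rather than the second. I first explain the question and set up the framework. Then I state six propositions that exhaust the cases, and prove them.

## 2. Two Senses of Failure

An investigator may miss some worlds because succeeding on them would cost it others. Gold's (1967) learner for the finite languages is of this kind, since no infinite language can be added without losing a finite one. Lin (2022) proposes convergence on a maximal domain as a standard for problems that cannot be solved outright.

Alternatively, every investigator may have a failure that could be repaired at no cost. Putnam (1963) and Case and Fulk (1999) prove results of this kind for computable learners of functions, and Belot (2020) treats arbitrary predictors of sequences. In those settings one can always add a single computable target. In theory discovery a world has continuum many presentations, and Proposition 1 below shows that adding even one world can be impossible. Zorn's lemma does not settle the matter, since solvability need not pass to unions of chains.

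The closest earlier work is the universal machine of Osherson, Stob and Weinstein (1991). It determines the truth value of a sentence in all models of a given theory whenever any method does so. Its idea of searching for Σ₂ sentences underlies Propositions 2 and 3. Universality in that sense concerns problems that are solvable, whereas the question here concerns the best partial solutions to problems that are not.

## 3. A Mathematical Framework

A *vocabulary* V is a finite set of predicates and function symbols of positive arity, with at least one predicate. Identity counts as a predicate, and V-formulas use it only if it is in V. A Σₖ (Πₖ) sentence has k alternating, possibly empty, blocks of quantifiers, the first existential (universal). The *hypothesis language* L consists of the Σₖ or the Πₖ sentences of V, for some k ≥ 1 called its *level*, or of all sentences of V, in which case its level is infinite.

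A *world* is a countable V-structure. A *presentation* lists the literals true under some assignment of the variables onto the domain (Osherson and Weinstein 1986). An *investigator* φ maps finite sequences of literals to decidable sets of L-sentences. It need not be effective.

- φ *identifies* M if, for each presentation e of M and each s ∈ L, for all but finitely many n, φ(eₙ) ⊨ s if and only if M ⊨ s. This is Kelly's AE criterion.
- The *scope* of φ is the class of worlds it identifies. A class is *solvable* if it is included in some scope.
- φ is *unimprovable* if no scope properly includes its own.

So an unimprovable investigator exists exactly when there is a maximal solvable class.

A *certificate* is a set Γ(x̄) of universal formulas in finitely many free variables. A world *has* Γ if some tuple satisfies it. A class is *certifiable* if it consists of the worlds having at least one certificate from some countable list. Certifiable classes are closed under countable unions and finite intersections, and the models of a Σ₂ sentence form one. The *universal type* of a tuple is the set of all universal formulas it satisfies.

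The first lemma is a version of the locking argument of Blum and Blum (1975). Related characterizations appear in Kelly (1996), Martin and Osherson (1998), and Bazhenov, Fokina and San Mauro (2020).

**Lemma 1.** *K is solvable if and only if, for each s that is a sentence of L or the negation of one, there is a certifiable class Uₛ with K ∩ Uₛ = {M ∈ K : M ⊨ s}.*

*Proof.* Let φ identify each member of K, and fix s ∈ L. The *verdict* on a finite sequence σ is s if φ(σ) ⊨ s, and ¬s otherwise. Let Γ_σ contain the literals of σ and, for each extension τ of σ with a different verdict, the formula ∀ȳ ¬⋀τ, where ȳ lists the variables of τ not in σ.

If M ∈ K has Γ_σ, then σ extends to a presentation of M on which the verdict never changes again. So that verdict is true in M. Moreover, each M ∈ K has some Γ_σ. Otherwise every sequence satisfied in M could be extended, along with its assignment, so as to change the verdict. Alternating such extensions with steps that name all elements and list all true literals would give a presentation on which φ diverges. Sorting the Γ_σ by verdict gives the classes for s and ¬s.

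Conversely, for s ∈ L, list the pairs consisting of a certificate for s or ¬s and a tuple of variables. Guess according to the first pair to which the data contain no counterinstance. In a world of K the guesses converge to the truth value of s. Now enumerate L as s₁, s₂, …. At stage n, take the greatest m ≤ n for which the guesses about s₁, …, sₘ are jointly satisfiable, and conjecture those among them guessed true. Each truth is eventually always conjectured. Each falsehood eventually always fails in some model of the conjecture. ∎

In particular, a class solvable at some level is solvable at all lower levels.

**Lemma 2.** *Let K be a maximal solvable class and M a world.*

*(a) Suppose U and W are certifiable, M ∈ U, and M ∉ W. If every member of K that is in U or outside W is elementarily equivalent to M, then M ∈ K.*

*(b) Suppose M is finitely generated. If every member of K with the universal theory of M is elementarily equivalent to M, then M ∈ K. In particular, K always has a member with the universal theory of M.*

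*Proof.* For (a), replace Uₛ by Uₛ ∪ U if M ⊨ s, and by Uₛ ∩ W otherwise. By Lemma 1, K ∪ {M} is solvable.

For (b), let U be given by the universal type of a generating tuple. Members of U have the universal theory of M, since existential truths of M are witnessed by terms in the generators. Let W be the class of worlds with a different universal theory. It is a countable union of classes defined by universal or existential sentences. Apply (a). ∎

Say that two structures *resemble* each other if there is a relation between their domains, total in both directions, under which related tuples satisfy the same atomic V-formulas. By induction, related tuples satisfy the same V-formulas, so the structures have the same theory and the same certificates. If V has identity, resemblance is isomorphism. Elementary extensions below are always taken in a language that includes identity.

**Lemma 3.** *If N has the universal theory of M, then N resembles a substructure of an elementary extension of M.*

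*Proof.* By compactness, some elementary extension has elements c_a, for a ∈ N, satisfying the same literals as the elements a. Take the substructure they generate, and relate the value of each term at ā to its value at the corresponding elements c_a. ∎

## 4. Theorems

Let K₂ be the class of worlds in which every true Π₂ sentence follows from a true Σ₂ sentence. By compactness, these are the worlds whose Σ₂ theory is maximal among consistent sets of Σ₂ sentences.

### Positive Results

**Prop 1:** If V has no function symbols, there is an effective, unimprovable investigator. Its scope is the largest solvable class containing all finite worlds. It consists of the worlds M such that, for each s ∈ L, there is a finite X ⊆ M for which every finite substructure including X agrees with M about s.

**Prop 2:** If L has level at most 2, there is an unimprovable investigator. At level 2 its scope can be taken to be K₂.

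**Prop 3:** Suppose every symbol of V other than identity is unary, and V does not contain both identity and two function symbols. Then there is an unimprovable investigator. With identity, one function symbol, and level at least 2, it can be taken to be effective, with scope K₂.

### Negative Results

If L has level at least 3, then in each of the following cases no investigator, effective or not, is unimprovable.

**Prop 4:** V has a function symbol and a predicate, other than identity, of arity at least two.

**Prop 5:** V has a function symbol of arity at least two.

**Prop 6:** V has identity and at least two function symbols.

The six propositions cover all cases. The vocabularies of Proposition 3 are exactly those whose first-order validities are decidable (Börger, Grädel and Gurevich 1997). Hence:

**Corollary.** *An unimprovable investigator exists if and only if L has level at most 2, or V has no function symbols, or first-order validity over V is decidable.*

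The improvements supplied by the negative results need not be effective, and the results concern only the AE criterion. This leaves two questions.

**Open Question 1:** When is there an effective investigator that no *effective* investigator improves?

**Open Question 2:** What is the corresponding classification for Kelly's EA criterion?

### Proof of Proposition 1

Extend the method of Kelly's Proposition 2 as follows. Find the greatest m such that the data decide all atomic formulas in the first m variables. These literals determine, up to resemblance, the finite substructure on the values of those variables. Conjecture its L-theory, or nothing if m = 0. These substructures exhaust the world, so the method identifies every world of the stated kind. All finite worlds are of that kind.

Now suppose a solvable class contains M and all finite worlds, and let s ∈ L. By Lemma 1, some tuple of M satisfies a certificate for whichever of s and ¬s is true. Every finite substructure containing the tuple has that certificate, and so agrees with M about s. Thus M is of the stated kind. ∎

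### Proof of Proposition 2

At level 1, Lemma 1 shows that the class of all worlds is solvable, as in Kelly's Propositions 5 and 6. At level 2, K₂ is solvable: let Uₛ consist of the worlds satisfying some Σ₂ sentence that entails s.

Suppose K₂ ∪ {M} is solvable, and let θ be a Π₂ sentence true in M. Then M has a certificate Γ such that every member of K₂ having Γ satisfies θ. Suppose Γ(c̄) ∪ {¬θ} is consistent. Extend the Σ₂ theory of one of its models to a maximal consistent set T of Σ₂ sentences of V. The existential closure of each finite part of Γ is in T, so T ∪ Γ(c̄) has a countable model. This model is in K₂, has Γ, and falsifies θ, which is impossible.

Hence a finite part of Γ entails θ. Its existential closure is a Σ₂ truth of M. So M ∈ K₂. ∎

### Proof of Proposition 3

Without identity, the class of all worlds is solvable by Kelly's Proposition 3. Without function symbols, Proposition 1 applies. So let V have identity, unary predicates, and one unary function symbol f.

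We show that *every maximal consistent set T of Σ₂ sentences axiomatizes a complete theory*. Then every truth of a member of K₂ follows from one of its Σ₂ truths. So K₂ is solvable at all levels, and is maximal from level 2 on by Proposition 2. The method of Lemma 1 is effective here if it inspects only n pairs at stage n. The certificates are effectively listed single formulas, and satisfiability over V is decidable (Rabin 1969).

Call y a *child* of x if f(y) = x, and a *descendant* if fⁿ(y) = x for some n ≥ 0. *Downward formulas* are built from the atoms P(x) and fⁿ(x) = x by connectives and the operators "x has at least q children satisfying δ". The *profile* of a point is the set of downward formulas it satisfies. Normal forms like the following are known (compare Durand and Olive 2006), but a proof is short.

**Lemma 4.** *Structures that agree on all sentences "at least q points satisfy δ", with δ downward, are elementarily equivalent.*

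*Proof.* We may take the structures A and B to be ω-saturated. Consider the profile-preserving isomorphisms h : A₀ → B₀ between finitely generated, possibly empty, substructures. By symmetry it suffices to extend such an h to any a ∉ A₀.

Suppose some iterate of a is in A₀. Proceeding one point at a time, assume f(a) ∈ A₀. Only finitely many children of f(a) lie in A₀. Say q of them have the profile of a. By saturation, h(f(a)) has at least q + 1 children with that profile. Send a to one outside B₀.

Otherwise we need b such that each fⁱ(b) lies outside B₀ and has the profile of fⁱ(a). Since profiles record periodicity, this will extend h. The requirements form a type over the generators of B₀. A finite part asks that, for i ≤ n, the point fⁱ(b) satisfy some δᵢ and avoid a finite F ⊆ B₀. Let F′ = F ∪ f(F) ∪ … ∪ fⁿ(F). Let δ(x) be the downward formula saying that x = fⁿ(y) for some y with δᵢ(fⁱ(y)) for all i ≤ n. The point fⁿ(a) satisfies δ and lies outside h⁻¹(F′). By counting, some point of B outside F′ satisfies δ. Its witness y meets the finite requirements, and saturation supplies b. ∎

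Write M ≺₁ N if M is a substructure of N and universal formulas with parameters that are true in M stay true in N. Such extensions preserve Σ₂ formulas. The usual union of a chain therefore gives a model M of T with this closure property: whenever M ≺₁ N, each Σ₂ formula with parameters in M that is true in N is true in M.

All models of T have Σ₂ theory exactly T. So, by compactness, each is elementarily equivalent to some N with M ≺₁ N. Fix such an N. It remains to show M ≡ N.

*Claim. If b ∈ N \ M satisfies a downward δ in N, then infinitely many points satisfy δ in M. If f(b) ∈ M, then infinitely many children of f(b) do so.*

Let d be the nesting depth of δ, and let q bound its counting numbers. The *0-type* of a point records which atoms of δ it satisfies. Its *(j+1)-type* records its 0-type and the number of its children of each j-type, truncated at q. There are finitely many d-types, and the d-type determines the lower types and the truth value of δ.

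Let D₀ consist of b and the cycle through b, if there is one. For i < d, form Dᵢ₊₁ as follows. For each x ∈ Dᵢ and each d-type, choose q children of x of that type outside D₀, or all of them if there are fewer. Let D be the union of the Dᵢ, and let N′ be the substructure generated by M ∪ D. No descendant of b is in M, so the descendants of b in N′ are exactly the finite set D. By induction on j, points of Dᵢ have the same j-type in N′ as in N when i + j ≤ d. Hence b satisfies δ in N′.

Let β(x) be the Σ₂ formula saying that x occupies the place of b in a copy of D that is closed under taking children. It entails δ(x), since downward formulas depend only on descendants. For each finite F ⊆ M, the structure N′ has a point outside F satisfying β, namely b. Since M ≺₁ N′, so does M. If f(b) ∈ M, we can add the requirement that the point be a child of f(b). This proves the Claim.

Now induction on δ shows that points of M satisfy the same downward formulas in M and N. At a counting step, either no child outside M is counted, or the Claim makes both counts infinite. The same reasoning applies to the total number of points satisfying δ. By Lemma 4, M ≡ N. ∎

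### Proof of Propositions 4–6

One construction serves for all three. We build a compact family of finitely generated worlds. A maximal class must represent the universal theory of each, and Baire's theorem will force one of its certificates to hold in a world where the verdict is false. The difficulty is that the representatives may contain extra elements that signal the right answers, so we must keep track of those elements.

**The worlds.** A *line* is a copy of ℕ or ℤ with its successor function S. Our structures are disjoint unions of lines with a binary relation R, whose pairs are *edges*. A point is *marked* if it is the source or target of an edge. Say that y is *linked* to z if R(e,y) and R(Se,z) for some e. A *circuit* is a finite cyclic sequence of points, each linked to the next.

Choose distinct numbers from {4, 16, 64, …} to serve as *roots* rₙ (n ≥ 0), *hubs* hⱼ (j ≥ 2), points vⱼᵢ and eⱼᵢ (i taken modulo j), and *spoilers* wⱼᵢ (i ≥ 0). Assign each hub to a root, with infinitely many hubs for each root. If hⱼ is assigned to rₙ, the following sets of edges are *gadgets of root n*:

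- the *wheel* of hⱼ, consisting of hⱼ → rₙ and all edges vⱼᵢ → hⱼ, eⱼᵢ → vⱼᵢ and Seⱼᵢ → vⱼ,ᵢ₊₁;
- for each i, the single edge wⱼᵢ → hⱼ.

Thus the wheel of hⱼ links the points vⱼᵢ in a circuit of length j. For a set γ of gadgets, let M_γ be the line ℕ with the edge 0 → 1 and the edges of the gadgets in γ. Its points are called *standard*.

A *tail* H consists of finitely many additional lines and finitely many edges with sources on those lines. Their targets may be standard or not. We require that no point have two outgoing edges, that no edge of H lead from x to x or Sx, and that no circuit consist of nonstandard points. There are countably many tails up to isomorphism, and we fix a representative of each. Every tail can be attached to every M_γ, giving a structure M_γ + H whose domain does not depend on γ. In it, 0 is the only x with R(x,Sx).

Regard these structures as V-structures as follows. Surplus arguments are ignored, unused predicates other than identity are empty, and unused functions are first projections.

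- For Proposition 4, the function is S and the predicate is R.
- For Proposition 5, let x·y be 0 if R(x,y), and Sx otherwise. Then Sx = x·x, and R(x,y) holds just when x·y is 0. With identity, "x is 0" is expressed by x·Sx = x. Without identity, express it by letting a predicate hold only of (0,…,0).
- For Proposition 6, one function is S. The other, g, sends x to the target of its edge, or to x if it has none. Then R(x,y) means g(x) = y ≠ x.

In each case S is a V-term and R is a quantifier-free V-formula. The truth of a quantifier-free V-formula at a fixed tuple of M_γ + H depends on the membership in γ of only finitely many gadgets.

**Lemma 5.** *Let M\* be an elementary extension of M = M_γ + H.*

*(a) Every V-substructure of M\* that contains 0 and has finitely many lines is of the form M_γ + H′ for a tail H′.*

*(b) If H is empty, every finitely generated V-substructure containing 0 has finitely many lines, all copies of ℕ.*

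*Proof.* By elementarity, M\* consists of the lines of M and further, *outer* lines, and points of M acquire no new outgoing edges. For each d ≥ 1, all but finitely many x ∈ M have the following property: if x and Sᵈx are both marked, then d = 1 and neither is a target. So every outer point has this property for every d. Hence an outer line has at most two marked points, and a target on an outer line is its only marked point.

The links of M are those of its wheels and finitely many others. The wheels have distinct lengths, so for each ℓ only finitely many points of M lie on circuits of length ℓ. By elementarity, every circuit of M\* is a circuit of M. In particular, none consists of nonstandard points. The other conditions on edges are first-order, so (a) follows.

In (b), only the function g can lead to an outer line containing no generator. Each outer line containing a generator has at most two outgoing edges. Following these leads to standard points, or to points that are the only marked points on their lines. Paths of edges have length at most three. So only finitely many lines are entered, at finitely many points. ∎

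**The sentences.** Call x a *witness* if

∃y R(y,x) ∧ ∀y [R(y,x) → ∃e ∃z (R(e,y) ∧ R(Se,z) ∧ R(z,x))].

Let sₙ be the Σ₃ sentence

∃u ∃x [R(u,Su) ∧ R(x, S^{rₙ}u) ∧ x is a witness].

In our worlds it says that some witness has an edge to rₙ.

Assume for contradiction that K is a maximal solvable class. By Lemma 1, fix countable lists of certificates for each sₙ and ¬sₙ. A world is *n-certified* if it has a certificate from one of these two lists. It is *n-deceptive* if it has one from the list of the sentence that is false in it. Members of K are n-certified and never n-deceptive.

A *cube* is a set {γ : γ ∩ D = F}, where D is a set of gadgets belonging to finitely many roots and F ⊆ D is finite. A root is *free* if none of its gadgets is in D. Every cube has a free root, contains a finite γ, and is compact in the product topology.

**Lemma 6.** *Let root n be free for the cube C. Suppose that for each γ ∈ C we have a tail H_γ such that M_γ + H_γ is n-certified. Then there are a cube C′ ⊆ C and a tail H among the H_γ such that, for each γ ∈ C′, the world M_γ + H is n-deceptive and γ has only finitely many gadgets of root n.*

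*Proof.* For a tail H among the H_γ, a tuple ā, and a certificate Γ from the two lists, the set of γ ∈ C with M_γ + H ⊨ Γ(ā) is closed. These countably many sets cover C. By Baire's theorem, one of them includes a subcube obtained by prescribing finitely many more gadgets. Fix its H and Γ. We prescribe the remaining gadgets of root n so as to falsify the verdict of Γ.

Suppose the verdict is ¬sₙ. Choose a hub of root n that is not a target of H and has no prescribed gadget. Include its wheel, and exclude all other unprescribed gadgets of root n. The hub is a witness, so sₙ holds.

Suppose the verdict is sₙ. For each of the finitely many wheels of root n already included, include an unprescribed spoiler edge to its hub, choosing a spoiler that is not a target of H. Exclude all other unprescribed gadgets of root n. These spoilers have no incoming edges, so no standard point with an edge to rₙ is a witness. No nonstandard point is a witness either. The points with edges to it are nonstandard and finite in number, so if it were a witness they would contain a circuit. Thus sₙ fails. ∎

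For each γ, Lemma 2(b) gives a member of K with the universal theory of M_γ. By Lemma 3, it resembles a substructure of an elementary extension of M_γ. That substructure contains 0, since it satisfies ∃x R(x,Sx), and it is 0-certified. The substructure generated by 0 and a tuple satisfying the certificate is still 0-certified. By Lemma 5 it has the form M_γ + H_γ, with all lines copies of ℕ. Apply Lemma 6 to the cube of all γ, obtaining a cube C₀ and a tail H₀.

**The contradiction without identity.** Take a finite γ ∈ C₀. Then M = M_γ + H₀ is finitely generated and 0-deceptive.

Merge into one point all x for which none of x, Sx, S²x, … is marked. This respects the functions and predicates in the codings for Propositions 4 and 5, and it leaves finitely many points. So M resembles a finite world. Let A be a smallest finite world with the universal theory of M. By Lemma 3, every world with that universal theory resembles a substructure of A, which by minimality is A itself. All these worlds are therefore elementarily equivalent. Lemma 2(b) puts the deceptive world M in K, a contradiction.

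**The contradiction with identity.** Now the universal theory need not determine the complete theory, and we argue by descent. Call a tail H *excluded* if, for every γ in some cube, M_γ + H belongs to a certifiable class disjoint from K.

*Every tail produced by Lemma 6 is excluded.* For γ ∈ C′, let X consist of rₙ and all points of M_γ + H with a path of edges to rₙ. This set is finite. A Σ₂ sentence can say that there is exactly one u with R(u,Su), describe R and the graph of S on X, identify S^{rₙ}u within X, and say that no edge enters X from outside. This sentence decides sₙ. Its models that have the deceptive certificate form a certifiable class containing M_γ + H and disjoint from K.

In particular, H₀ is excluded. Define the *rank* of a tail to be the number of its lines plus the number of those that are copies of ℕ. Choose an excluded tail H of least rank, with a cube C witnessing its exclusion.

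Fix γ ∈ C. Let M = M_γ + H have t lines, and let U be a certifiable class containing M and disjoint from K. Let W be the union of the following classes:

1. the worlds whose universal theory differs from that of M;
2. the worlds having the certificate {Sⁱxₚ ≠ Sʲx_q : 0 ≤ p < q ≤ t and i, j ≥ 0};
3. for each tail H′ such that M_γ + H′ has a certificate that M lacks, the worlds having one chosen such certificate.

Then W is certifiable and omits M. Since M ∉ K, Lemma 2(a) gives a world N ∈ K outside W. By clause 1 and Lemma 3, N is isomorphic to a substructure, containing 0, of an elementary extension of M. By clause 2 it has at most t lines. So by Lemma 5, N ≅ M_γ + H′ for a tail H′. By clause 3, every certificate of N is a certificate of M.

Choose one point on each line of N, taking the initial point when there is one. The universal type of this tuple is satisfied by a tuple of M. The points of the latter lie on distinct lines, and those corresponding to initial points are initial. Hence N has no more lines than M, and no more copies of ℕ.

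Suppose both numbers were equal. Then the correspondence would extend to a bijection from N to M commuting with S. Each point y of N is the unique solution of an equation Sⁱy = Sʲxₚ, with xₚ in the chosen tuple. So each instance of R or ¬R is recorded by a universal formula about the tuple, and the bijection would be an isomorphism. This is impossible, since N ∈ K and M ∈ U. Thus H′ has smaller rank than H.

For every γ ∈ C we now have a tail H_γ of smaller rank than H such that M_γ + H_γ is isomorphic to a member of K. These worlds are n-certified for every n. Apply Lemma 6 at a root free for C. It shows that one of these tails is excluded, contradicting the choice of H. ∎

## 5. Conclusion

Kelly's unsolvable problems are of two kinds. Without function symbols, with at most two quantifier blocks, or with a decidable vocabulary, the positive results can be extended to a class of worlds that admits no further extension. In all other cases considered here, every investigator is surpassed by another that keeps all its successes.

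The difference cannot be read from the solvability table. Identity with one unary function and identity with two both give unsolvable problems at level two. Yet the first vocabulary has an effective, unimprovable investigator for its whole first-order language, while the second has no unimprovable investigator at level three. Although the criterion places no computational restriction on investigators, among vocabularies with function symbols the boundary from level three on coincides with that of the classical decision problem.

## References

Bazhenov, N., Fokina, E. and San Mauro, L. (2020). Learning Families of Algebraic Structures from Informant. *Information and Computation* 275.

Belot, G. (2020). Absolutely No Free Lunches! *Theoretical Computer Science* 845.

Blum, L. and Blum, M. (1975). Toward a Mathematical Theory of Inductive Inference. *Information and Control* 28, 125–155.

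Börger, E., Grädel, E. and Gurevich, Y. (1997). *The Classical Decision Problem*. Berlin: Springer.

Case, J. and Fulk, M. (1999). Maximal Machine Learnable Classes. *Journal of Computer and System Sciences* 58, 211–214.

Durand, A. and Olive, F. (2006). First-Order Queries over One Unary Function. In *Computer Science Logic (CSL 2006)*. Berlin: Springer.

Gold, E. M. (1967). Language Identification in the Limit. *Information and Control* 10, 447–474.

Kelly, K. (1988). *Theory Discovery and the Hypothesis Language*. Report CMU-PHIL-7, Carnegie Mellon University.

Kelly, K. (1996). *The Logic of Reliable Inquiry*. New York: Oxford University Press.

Kelly, K. and Glymour, C. (1989). Convergence to the Truth and Nothing but the Truth. *Philosophy of Science* 56, 185–220.

Lin, H. (2022). Modes of Convergence to the Truth: Steps toward a Better Epistemology of Induction. *Review of Symbolic Logic* 15.

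Martin, E. and Osherson, D. (1998). *Elements of Scientific Inquiry*. Cambridge: MIT Press.

Osherson, D., Stob, M. and Weinstein, S. (1991). A Universal Inductive Inference Machine. *Journal of Symbolic Logic* 56, 661–672.

Osherson, D. and Weinstein, S. (1986). Identification in the Limit of First Order Structures. *Journal of Philosophical Logic* 15, 55–81.

Putnam, H. (1963). 'Degree of Confirmation' and Inductive Logic. In P. A. Schilpp (ed.), *The Philosophy of Rudolf Carnap*. La Salle: Open Court.

Rabin, M. (1969). Decidability of Second-Order Theories and Automata on Infinite Trees. *Transactions of the American Mathematical Society* 141, 1–35.
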